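# Second-Order Posterior Contraction Rates for Matérn Gaussian Processes on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Matérn Gaussian process on a compact manifold can be built intrinsically, from the Laplace–Beltrami operator, or extrinsically, by restricting a Euclidean process. With prior smoothness $\nu$, true smoothness $\beta$ and dimension $d$, both are known to have posterior risk $O(n^{-2\min(\beta,\nu)/(2\nu+d)})$. Can large-sample theory tell them apart? We show that it can, by determining the rate of the *difference* of their risks. For matched amplitudes, this rate is faster than the contraction rate by a factor $n^{-2/(2\nu+d)}$. When $\beta\ge\nu$, its exact constant is an integral of a quadratic function of the second fundamental form. In particular, if $\nu\ge d/2$ and the length scales agree, the intrinsic posterior is eventually strictly better at every $\nu$-smooth regression function. We also compute the excess worst-case error of the extrinsic model, which has relative order $n^{-4/(2\nu+d)}$. Among hypersurfaces, only on round spheres can tuning the amplitude and length scale cancel this term. The results hold for all $\nu>0$ if $d\ge2$, and for $\nu>1$ if $d=1$.

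## 1 Introduction

Gaussian process regression is increasingly used with inputs that lie on a curved space. The practitioner then has a choice. An *intrinsic* Matérn kernel [2, 3] respects the geometry, but usually requires computing Laplace–Beltrami eigenpairs. An *extrinsic* Matérn kernel needs only distances in an ambient Euclidean space. It is useful to know what the cheaper option costs statistically.

Rosa, Borovitskiy, Terenin and Rousseau [1] proved that the two posteriors contract at the same rate. Their experiments nevertheless favored the intrinsic model on a dumbbell and on a dragon-shaped surface, while showing almost no difference on a sphere. They concluded that an analysis finer than contraction rates is needed to separate the models.

We give such an analysis in their random design setting. Rather than bound each risk separately, we expand their difference. The posterior resolves features down to a length $h\asymp n^{-1/(2\nu+d)}$. At that scale the two priors differ by a relative amount of order $h^2$, governed by one explicit curvature function.

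**Contributions.** We sharpen the intrinsic and extrinsic contraction theorems of [1] to a second-order comparison. Over Sobolev balls of smoothness $0<\beta\le\nu$, the posterior risks differ by at most order $h^{2\beta+2}$, and this order is attained unless a curvature term vanishes identically. For $\beta\ge\nu$ we find the exact coefficient of $h^{2\nu+2}$. On surfaces, with equal hyperparameters, it is a combination of the Willmore energy and the Euler characteristic. For the worst-case error studied numerically in [1], we find the exact coefficient of the gap at order $h^{2\nu+4}$, together with a lower bound that survives hyperparameter tuning. The design density need not be continuous, and the regression function need not be bounded.

## 2 Background

We observe $n$ independent pairs
$$
y_k=f_0(x_k)+\varepsilon_k,\qquad x_k\sim p_0,\qquad \varepsilon_k\sim\mathrm N(0,\sigma^2),
$$
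where the inputs lie on a $d$-dimensional manifold $\mathcal M$ and are independent of the noise. A centered Gaussian process prior $\Pi_\tau$ gives a Gaussian posterior with mean $m_\tau$. The label $\tau$ is $\mathrm i$ for the intrinsic prior and $\mathrm e$ for the extrinsic one.

### 2.1 Posterior Contraction Rates and Worst-case Errors

Contraction is measured by the *posterior risk*
$$
R_n^\tau(f_0)=\mathbb E_{\boldsymbol x,\boldsymbol y}\,\mathbb E_{f\sim\Pi_\tau(\cdot\mid\boldsymbol x,\boldsymbol y)}\|f-f_0\|_{L^2(p_0)}^2 .
$$

**Result 1** (Rosa et al. [1]). *Let $\mathcal M$ be a smooth compact submanifold without boundary, and let $p_0$ be bounded above and away from zero. If $\nu,\beta>d/2$ and $f_0\in H^\beta(\mathcal M)\cap B^\beta_{\infty,\infty}(\mathcal M)$, then $R_n^\tau(f_0)\le Cn^{-2\min(\beta,\nu)/(2\nu+d)}$ for both Matérn priors of smoothness $\nu$.*

The experiments of [1] use a second criterion. With $\mathbb H$ the reproducing kernel Hilbert space of the intrinsic prior, the *pointwise worst-case error* and its average are
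$$
v_\tau(x)=\sup_{\|f_0\|_{\mathbb H}\le1}\mathbb E_{\boldsymbol y\mid\boldsymbol x}|m_\tau(x)-f_0(x)|^2,
\qquad
\mathcal E_n^\tau=\mathbb E_{\boldsymbol x}\,\mathbb E_{x\sim p_0}\,v_\tau(x).
$$
The intrinsic posterior mean minimizes this error among linear estimators. The issue here is therefore the size of the gap, not its sign.

### 2.2 Related Work

Result 1 extends work of van der Vaart and van Zanten [4], and is related to that of Yang and Dunson [5]. Rosa [6] has since removed the restrictions $\nu,\beta>d/2$ for bounded $f_0$, with contraction in probability. Durastanti [7] allows unbounded $f_0$ for truncated priors on spheres, and compares intrinsic and extrinsic kernels numerically. Corresponding bounds for kernel ridge regression appear in [8, 9, 10]. None of these bounds separates the two priors. Our use of conjugacy and matrix concentration follows [6, 8].

In spatial statistics, Stein [11] studies prediction with an incorrect covariance. The principle that the excess error is quadratic in the relative spectral error comes from that theory. Kirchner and Bolin [12] characterize asymptotically optimal prediction through compactness of a relative perturbation of the covariance operator. We use the same perturbation, and compute its leading symbol to obtain rates and constants. Li, Tang and Banerjee [13] identify the amplitude used below as the estimable parameter of the intrinsic model in low dimensions.

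The expansion of chordal distance that we need is classical, see [14]. Curvature corrections for the intrinsic Matérn covariance are derived in [15], and symbol expansions of exponential distance kernels appear in the theory of magnitude [16]. Our trace lemma is a variant of Szegő's limit theorem on manifolds [17]. To our knowledge, the second-order risk formulas below and their geometric consequences are new.

## 3 Second-Order Contraction on Compact Riemannian Manifolds

We work throughout in the following setting.

**Assumption 2.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $1\le d<D$, with volume measure $\mu$. The design density is measurable and satisfies $0<p_-\le p_0\le p_+<\infty$. The variance $\sigma^2>0$ is known.

Let $\Delta\ge0$ be the Laplace–Beltrami operator. Fix $\nu>0$ and put $s=\nu+d/2$. Both priors can be written in one form.

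**Definition 3** (Matérn priors). Let $K_t^{\mathrm i}$ be the kernel of $e^{-t\Delta}$, and let $K_t^{\mathrm e}(x,x')=(4\pi t)^{-d/2}e^{-|x-x'|^2/4t}$, with the distance taken in $\mathbb R^D$. For $a_\tau,\alpha_\tau>0$, the prior $\Pi_\tau$ has covariance
$$
k_\tau(x,x')=\frac{a_\tau}{\Gamma(s)}\int_0^\infty t^{s-1}e^{-\alpha_\tau t}K^\tau_t(x,x')\,dt. \tag{1}
$$

Thus $k_{\mathrm i}$ is the kernel of $a_{\mathrm i}(\alpha_{\mathrm i}+\Delta)^{-s}$. The kernel $k_{\mathrm e}$ is the Euclidean Matérn kernel of smoothness $\nu$ and variance $a_{\mathrm e}\Gamma(\nu)\alpha_{\mathrm e}^{-\nu}/((4\pi)^{d/2}\Gamma(s))$. In both cases the length scale is $\sqrt{2\nu/\alpha_\tau}$. We call $a_\tau$ the *amplitude*. Equal amplitudes mean equal leading high-frequency behavior, not equal variances. Put
$$
a=a_{\mathrm i},\qquad \delta=\alpha_{\mathrm e}-\alpha_{\mathrm i},\qquad h=\Big(\frac{\sigma^2}{an}\Big)^{1/(2\nu+d)} .
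$$

Let $\mathrm{II}$ be the second fundamental form and $\mathbf H=\operatorname{tr}\mathrm{II}$ the unnormalized mean curvature vector. Tensors carry their Hilbert–Schmidt norms.

**Definition 4** (Curvature function). For a unit tangent vector $\omega$ at $x$, set
$$
q(x,\omega)=\frac{(s+1)(s+2)}3|\mathrm{II}(\omega,\omega)|^2-(s+1)|\mathrm{II}(\omega,\cdot)|^2+\frac12|\mathrm{II}|^2-\frac14|\mathbf H|^2 .
$$
A bar denotes the average over $\omega$ at fixed $x$.

The remaining constants are $c_0=|\mathbb S^{d-1}|/(2\pi)^d$, $z_1=(d-2)/(2s)$, $z_2=(d-4)/(2s)$, and
$$
c_1=\frac{c_0}2(2-z_1)\Gamma(1+z_1)\Gamma(1-z_1),\qquad c_2=\frac{s\,c_0}4\Gamma(1+z_2)\Gamma(2-z_2).
$$
Our second-order results assume $\nu+d>2$. This is equivalent to $z_2>-1$, and excludes only curves with $\nu\le1$.

### 3.1 Posterior Risk

**Theorem 5.** *Let $a_{\mathrm e}=a_{\mathrm i}$ and $\nu,\beta>0$. The following hold with constants $c,C>0$ independent of $n$ and $f_0$.*

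*(a) For both priors and all $f_0\in H^\beta(\mathcal M)$,*
$$
c\,h^{2\nu}\le R_n^\tau(f_0)\le C(1+\|f_0\|_{H^\beta}^2)\,h^{2\min(\beta,\nu)} .
$$

*(b) If $\nu+d>2$, then*
$$
|R_n^{\mathrm e}(f_0)-R_n^{\mathrm i}(f_0)|\le C(1+\|f_0\|_{H^\beta}^2)\,h^{2\min(\beta,\nu)+2}.
$$
*If moreover $\beta\le\nu$ and $q\not\equiv\delta$, the supremum of the left side over $\|f_0\|_{H^\beta}\le1$ is at least $c\,h^{2\beta+2}$ for all large $n$.*

*(c) If $\nu+d>2$, then for every $f_0\in H^\nu(\mathcal M)$,*
$$
R_n^{\mathrm e}(f_0)-R_n^{\mathrm i}(f_0)=a\,h^{2\nu+2}\Big(c_1\int_{\mathcal M}(\bar q-\delta)\,p_0^{z_1}\,d\mu+o(1)\Big).
$$

Part (a) contains Result 1, since any prior of either type can be paired with one of equal amplitude. It is close to the results of [6–10], and we include it to set the scale. The new statements are (b) and (c).

The proofs are in Appendix B. We show that the relative difference of the covariance operators is pseudodifferential of order $-2$, with leading symbol $s(q-\delta)|\xi|^{-2}$. The main obstacle is that the errors caused by the random design and by the roughness of $p_0$ can exceed the curvature effect. We therefore subtract the two posteriors at the same design before making any approximation. These errors then multiply the curvature term instead of being added to it.

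The coefficient in (c) does not depend on $f_0$, and its sign can be determined.

**Corollary 6.** *Let $\nu\ge d/2$ and $\nu+d>2$, and give the two priors the same amplitude and length scale. There is $c>0$ such that every $f_0\in H^\nu(\mathcal M)$ satisfies*
$$
R_n^{\mathrm e}(f_0)-R_n^{\mathrm i}(f_0)=(c+o(1))\,n^{-(2\nu+2)/(2\nu+d)} .
$$

So on every manifold satisfying Assumption 2, the intrinsic posterior is eventually strictly better. Equality of the length scales matters: by Theorem 5(c), a sufficiently short extrinsic length scale reverses the sign. We next turn to a gap that tuning cannot remove.

### 3.2 Worst-case Error

For a compact set $\mathcal K\subset(0,\infty)^2$ of extrinsic hyperparameters, define
$$
\mathcal G(\mathcal K)=\liminf_{n\to\infty}\ \inf_{(a_{\mathrm e},\alpha_{\mathrm e})\in\mathcal K}\frac{\mathcal E_n^{\mathrm e}-\mathcal E_n^{\mathrm i}}{a\,h^{2\nu+4}} .
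$$
This allows the extrinsic model to be tuned separately at each sample size, with knowledge of $\mathcal M$ and $p_0$.

**Theorem 7.** *Let $\nu+d>2$. Then $\mathcal E_n^{\mathrm i}\asymp h^{2\nu}$, and the following hold.*

*(a) Let the hyperparameters be fixed. If $a_{\mathrm e}\ne a_{\mathrm i}$, then $\liminf_n\mathcal E_n^{\mathrm e}/\mathcal E_n^{\mathrm i}>1$. If $a_{\mathrm e}=a_{\mathrm i}$, then*
$$
\mathcal E_n^{\mathrm e}-\mathcal E_n^{\mathrm i}=a\,h^{2\nu+4}\Big(c_2\int_{\mathcal M}\overline{(q-\delta)^2}\;p_0^{z_2}\,d\mu+o(1)\Big).
$$

*(b) For every compact $\mathcal K$,*
$$
\mathcal G(\mathcal K)\ge c_2\int_{\mathcal M}\overline{(q-\bar q)^2}\;p_0^{z_2}\,d\mu .
$$
*Moreover, $\mathcal G(\mathcal K)>0$ unless $q$ is constant on the unit tangent bundle.*

Changing the length scale subtracts a constant from $q$. It cannot compensate for curvature that varies with location or direction. For hypersurfaces this gives a complete classification.

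**Corollary 8.** *Let $D=d+1$ and $\nu+d>2$. If $\mathcal M$ is not a round sphere, then $\mathcal G(\mathcal K)>0$ for every compact $\mathcal K$. On a sphere of radius $r$,*
$$
q\equiv q_0=\frac{2\nu^2+2\nu d-(d-1)(d-2)}{6r^2},
$$
*and the choice $a_{\mathrm e}=a_{\mathrm i}$, $\alpha_{\mathrm e}=\alpha_{\mathrm i}+q_0$ gives $\mathcal E_n^{\mathrm e}-\mathcal E_n^{\mathrm i}=o(h^{2\nu+4})$. This choice requires $\alpha_{\mathrm i}+q_0>0$, which always holds if $d\le2$ or $\nu\ge d/2$.*

### 3.3 Summary of Results

With matched amplitudes, the embedding affects the posterior risk at relative order $n^{-2/(2\nu+d)}$, linearly in $q-\delta$. It affects the worst-case error at relative order $n^{-4/(2\nu+d)}$, quadratically in $q-\delta$. Both coefficients are integrals of local quantities. Parts of the manifold that are close in $\mathbb R^D$ but far apart along $\mathcal M$ do not interact at these orders.

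## 4 The Case of Surfaces

For $d=2$, the formulas involve the Willmore energy $\mathcal W=\frac14\int|\mathbf H|^2d\mu$ and the Euler characteristic $\chi$.

**Corollary 9.** *Let $d=2$ and $\nu>0$.*

*(a) For equal amplitudes and length scales, and every $f_0\in H^\nu(\mathcal M)$,*
$$
\lim_{n\to\infty}\frac n{\sigma^2}\big(R_n^{\mathrm e}(f_0)-R_n^{\mathrm i}(f_0)\big)=\frac{\nu(\nu+1)}{4\pi}\,\mathcal W-\frac{\nu(\nu-1)}6\,\chi .
$$

*(b) If $\mathcal M\subset\mathbb R^3$ has genus $\mathfrak g$, then for every compact $\mathcal K$,*
$$
\mathcal G(\mathcal K)\ge\frac{2\pi^2}9\,c_2\,(\nu+2)^2(\nu+3)^2\,\mu(\mathcal M)^{-\nu/(\nu+1)}\,\mathfrak g^2 .
$$

The limit in (a) is independent of the design density, the regression function, and the common amplitude and length scale. It also shows that the condition $\nu\ge d/2$ in Corollary 6 is sharp for surfaces. Indeed, $\mathbb R^3$ contains embedded surfaces of every genus with $\mathcal W<8\pi$ [18], so for each $\nu<1$ the limit is negative on some surface.

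Part (b) shows that topology alone forces a loss for the extrinsic model. Corollary 8 is consistent with the special behavior of the sphere in the experiments of [1], although our statements are asymptotic and make no claim at the sample sizes used there.

## 5 Conclusion

We determined how fast the risks of intrinsic and extrinsic Matérn regression approach each other, and expressed the leading differences through the second fundamental form. Large-sample theory therefore does detect the embedding, beyond the leading order. We have not treated truncated priors, data-dependent hyperparameters, or second-order terms on curves with $\nu\le1$.

## A Preliminaries

Unmarked norms are the $L^2(\mu)$ norm or its operator norm, and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. Constants in $\lesssim$ do not depend on $n$ or $f_0$, and are uniform for $(a_{\mathrm e},\alpha_{\mathrm e})$ in compact sets.

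### A.1 Pseudodifferential Operators and Weyl's Law

Let $L=\alpha_{\mathrm i}+\Delta$ have eigenvalues $\ell_j>0$ and real orthonormal eigenfunctions $\varphi_j$. We use the Sobolev norms $\|f\|_{H^r}=\|L^{r/2}f\|$.

Let $S^m$ and $\Psi^m$ be the symbols and pseudodifferential operators of order $m$ and type $(1,0)$. A *leading symbol* is a homogeneous representative of the principal symbol modulo $S^{m-1}$. We use the following standard facts [19, §18.1].

- Leading symbols multiply under composition, and commutators lose one order.
- Elements of $\Psi^m$ map $H^r$ boundedly to $H^{r-m}$.
- The estimates behind these two statements are uniform on bounded sets of operators.
- An invertible elliptic element of $\Psi^0$ has its inverse in $\Psi^0$.

Also, $L^{r/2}\in\Psi^r$ has leading symbol $|\xi|^r$ [20]. We identify $T\mathcal M$ with $T^*\mathcal M$, extend functions of $(x,\omega)$ by $\omega=\xi/|\xi|$, and write
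$$
\mathcal A[F]=(2\pi)^{-d}\int_{\mathcal M}\int_{T_x\mathcal M}F(x,\xi)\,d\xi\,d\mu(x).
$$

**Result 10** (Local Weyl laws [19, §17.5 and §29.1]). *Uniformly in $x$ and $\lambda>0$, $\sum_{\ell_j\le\lambda^2}\varphi_j(x)^2\lesssim\lambda^d$. If $A\in\Psi^0$ has leading symbol $b$, then*
$$
\lambda^{-d}\sum_{\ell_j\le\lambda^2}\langle A\varphi_j,\varphi_j\rangle\to\mathcal A[b\,\mathbf 1_{|\xi|\le1}]\qquad(\lambda\to\infty).
$$

### A.2 Operators Associated with the Design

Put $\mathsf C=aL^{-s}$ and $\Phi(x)=\sum_j(a\ell_j^{-s})^{1/2}\varphi_j(x)\varphi_j$. By Result 10, $\Phi:\mathcal M\to L^2(\mu)$ is continuous, and $(\mathsf C^{1/2}\theta)(x)=\langle\Phi(x),\theta\rangle$. Let $\Xi=hL^{1/2}$, with eigenvalues $r_j=h\ell_j^{1/2}$. Since $ah^{2s}=\sigma^2/n$, the operator
$$
\hat T=\sigma^{-2}\sum_{k=1}^n\Phi(x_k)\otimes\Phi(x_k)\quad\text{has mean}\quad T=\Xi^{-s}p_0\,\Xi^{-s}.
$$
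Define
$$
G=(I+T)^{-1},\qquad P=I-G=G^{1/2}TG^{1/2},\qquad Z=G^{1/2}(\hat T-T)G^{1/2}.
$$
Then
$$
\|\mathsf C^{1/2}G^{1/2}\theta\|_{L^2(p_0)}^2=ah^{2s}\|P^{1/2}\theta\|^2\le ah^{2s}\|\theta\|^2. \tag{2}
$$
We have $p_-\Xi^{-2s}\preceq T\preceq p_+\Xi^{-2s}$. Inversion reverses the operator order, so
$$
G\preceq\frac{\Xi^{2s}}{p_-+\Xi^{2s}},\qquad \frac{p_-}{p_-+\Xi^{2s}}\preceq P\preceq\frac{p_+}{p_++\Xi^{2s}}. \tag{3}
$$
As $2s>d$, Result 10, dyadic summation and (3) give
$$
\sup_x\sum_j\frac{\varphi_j(x)^2}{1+r_j^{2s}}\lesssim h^{-d},\qquad \operatorname{tr}P\asymp h^{-d},\qquad \sup_x\|G^{1/2}\Phi(x)\|^2\lesssim h^{2\nu}. \tag{4}
$$

The scalar counterpart of $P$ is $\varpi(x,\xi)=p_0(x)/(p_0(x)+|\xi|^{2s})$. For a bounded function $b(x,\omega)$, an integer $k\ge1$ and $z=(d-m)/(2s)\in(-1,k)$, the substitution $|\xi|^{2s}=p_0u$ yields a beta integral:
$$
\mathcal A\big[b\,|\xi|^{-m}\varpi^k(1-\varpi)\big]=\frac{c_0}{2s}\,\frac{\Gamma(1+z)\Gamma(k-z)}{k!}\int\bar b\,p_0^z\,d\mu. \tag{5}
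$$

## B Proofs

We use Proposition 11 and Lemmas 12 and 14, whose proofs follow in Appendices C–E.

Let $V\in\Psi^{-2}$ be the operator of Proposition 11. Put $Q=VL$ and $U=h^{-2}V=Q\,\Xi^{-2}$, and let $\mathsf u=s(q-\delta)|\xi|^{-2}$. With $\rho=a_{\mathrm i}/a_{\mathrm e}$, define
$$
\Lambda_{\mathrm i}=I,\qquad\Lambda_{\mathrm e}=\rho(I-V),\qquad \tilde V=I-\Lambda_{\mathrm e},\qquad \hat G_\tau=(\Lambda_\tau+\hat T)^{-1}.
$$
Then $k_\tau(x,x')=\langle\Phi(x),\Lambda_\tau^{-1}\Phi(x')\rangle$, since both sides are continuous kernels of the same operator. By the Woodbury identity, the posterior has covariance $\langle\Phi(x),\hat G_\tau\Phi(x')\rangle$ and mean $\mathsf C^{1/2}\hat G_\tau\sigma^{-2}\sum_ky_k\Phi(x_k)$. Integrating out the noise gives $R_n^\tau(f_0)=\mathbb E[S_\tau+B_\tau(f_0)]$, where
$$
S_\tau=ah^{2s}\operatorname{tr}\big[T(\hat G_\tau+\hat G_\tau\hat T\hat G_\tau)\big],\qquad
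B_\tau(f_0)=\|\mathsf C^{1/2}\theta_\tau-f_0\|^2_{L^2(p_0)},
$$
and $\theta_\tau=\hat G_\tau\sigma^{-2}\sum_kf_0(x_k)\Phi(x_k)$.

For every design, $\hat G_\tau\hat T\hat G_\tau\preceq\hat G_\tau\preceq\Lambda_\tau^{-1}$. Hence
$$
S_\tau\lesssim1,\qquad B_\tau(f_0)\lesssim\|f_0\|^2+n\sum_kf_0(x_k)^2 .
$$
Let $\Omega=\{\|Z\|\le2h^{\nu/2}\}$. By Lemma 12, the complement of $\Omega$ contributes $O(h^m)(1+\|f_0\|^2)$ to either risk, for every $m$. The same crude bounds, together with $\mathbb ES_\tau>0$, handle any finite set of $n$. We therefore take $n$ large and work on $\Omega$. Remainders in identities on $\Omega$ are uniform over that event.

Put $W=G^{1/2}\tilde VG^{1/2}$. Then
$$
\hat G_\tau=G^{1/2}N_\tau G^{1/2},\qquad N_{\mathrm i}=(I+Z)^{-1},\qquad N_{\mathrm e}=(I+Z-W)^{-1}. \tag{6}
$$
We also have
$$
\hat G_{\mathrm e}-\hat G_{\mathrm i}=\hat G_{\mathrm e}\tilde V\hat G_{\mathrm i},\qquad
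\hat P:=\hat G_{\mathrm i}\hat T=P+G^{1/2}(I-N_{\mathrm i})G^{1/2}. \tag{7}
$$
Since $L^{1/2}VL^{1/2}$ is bounded, (3) gives
$$
\|G^{1/2}VG^{1/2}\|\lesssim\sup_j\ell_j^{-1}\min(1,r_j^{2s})\lesssim h^{2\min(1,s)}. \tag{8}
$$
If $\nu+d>2$, then $s>1$ and this is $O(h^2)$.

### Proof of Theorem 5

Here $\tilde V=V$, so $N_\tau=I+o(1)$ in operator norm by (8).

*The variance terms.* By (6),
$$
S_\tau=ah^{2s}\operatorname{tr}\big[P(N_\tau+N_\tau(P+Z)N_\tau)\big],
$$
so $S_\tau\asymp h^{2\nu}$ by (4). If $\nu+d>2$, then $N_{\mathrm e}-N_{\mathrm i}=N_{\mathrm e}WN_{\mathrm i}=W+o(h^2)$ in operator norm. Using $\operatorname{tr}P\lesssim h^{-d}$, then Lemma 14(a) and (5), we obtain
$$
\begin{aligned}
S_{\mathrm e}-S_{\mathrm i}&=ah^{2s}\big(\operatorname{tr}[P(W+WP+PW)]+o(h^{2-d})\big)\\
&=ah^{2\nu+2}\big(h^d\operatorname{tr}[PG(I+2P)U]+o(1)\big)\\
&=ah^{2\nu+2}\Big(c_1\int(\bar q-\delta)p_0^{z_1}d\mu+o(1)\Big).
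\end{aligned}\tag{9}
$$

*The bias terms.* For $\gamma>0$ set
$$
\Theta_\gamma=\sum_j\min(1,r_j)^{2\gamma}\langle f_0,\varphi_j\rangle^2 .
$$
This is nonincreasing in $\gamma$, and is at most $h^{2\beta'}\|f_0\|_{H^{\beta'}}^2$ for $0\le\beta'\le\gamma$. Split $f_0=f_{\mathrm{lo}}+f_{\mathrm{hi}}$ according to whether $r_j\le1$ or $r_j>1$, and put
$$
\theta_0=\mathsf C^{-1/2}f_{\mathrm{lo}},\qquad \eta=\sigma^{-2}\sum_kf_{\mathrm{hi}}(x_k)\Phi(x_k).
$$
Then $\|f_{\mathrm{hi}}\|^2+ah^{2s}\|\theta_0\|^2=\Theta_s$. Since $\theta_\tau=\hat G_\tau(\hat T\theta_0+\eta)$,
$$
\theta_\tau=\theta_0+G^{1/2}\zeta_\tau,\qquad\zeta_\tau=N_\tau G^{1/2}(\eta-\Lambda_\tau\theta_0).
$$
For a unit vector $\theta$, (2) gives
$$
\langle G^{1/2}\mathbb E\eta,\theta\rangle=n\sigma^{-2}\langle f_{\mathrm{hi}},\mathsf C^{1/2}G^{1/2}\theta\rangle_{L^2(p_0)}\lesssim\sqrt n\,\|f_{\mathrm{hi}}\| .
$$
Independence and (4) give $\mathbb E\|G^{1/2}(\eta-\mathbb E\eta)\|^2\lesssim nh^{2\nu}\|f_{\mathrm{hi}}\|^2$. Combining these bounds and using (2) again,
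$$
h^{2s}\,\mathbb E\mathbf 1_\Omega\|\zeta_\tau\|^2\lesssim\Theta_s,\qquad\mathbb E\mathbf 1_\Omega B_\tau(f_0)\lesssim\Theta_s. \tag{10}
$$
As $s>\nu$, this proves (a).

*The difference of the biases.* Assume now $\nu+d>2$, so that $\gamma:=\min(s,2s-2)>\nu$. By (7),
$$
\theta_{\mathrm e}-\theta_{\mathrm i}=\hat G_{\mathrm e}V\theta_{\mathrm i}=G^{1/2}N_{\mathrm e}\big(G^{1/2}V\theta_0+W\zeta_{\mathrm i}\big).
$$
By (3) and $V\in\Psi^{-2}$,
$$
h^{2s}\|G^{1/2}V\theta_0\|^2\lesssim h^{4s}\|V\theta_0\|_{H^s}^2\lesssim h^{4s}\|f_{\mathrm{lo}}\|_{H^{2s-2}}^2\le h^4\Theta_{2s-2}.
$$
With (2), (8) and (10), this yields $\mathbb E\mathbf 1_\Omega\|\mathsf C^{1/2}(\theta_{\mathrm e}-\theta_{\mathrm i})\|_{L^2(p_0)}^2\lesssim h^4\Theta_\gamma$. Cauchy–Schwarz and (10) then give
$$
\mathbb E\mathbf 1_\Omega|B_{\mathrm e}(f_0)-B_{\mathrm i}(f_0)|\lesssim h^2\Theta_\gamma .
$$
Together with (9), this proves the upper bound in (b).

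For each $j$, the weight $h^{-2\nu}\min(1,r_j)^{2\gamma}$ is at most $\ell_j^\nu$ and tends to zero. If $f_0\in H^\nu$, dominated convergence therefore gives $\Theta_\gamma=o(h^{2\nu})$. So (c) follows from (9).

*Sharpness.* If $f_0=\mathsf C^{1/2}\theta$, then $\theta_{\mathrm i}-\theta=-\hat G_{\mathrm i}\theta$ and $\theta_{\mathrm e}-\theta_{\mathrm i}=\hat G_{\mathrm e}V\hat P\theta$. Fix a nonzero real $\psi\in C_c^\infty(0,\infty)$. Let $X=(I\pm Q)\psi(\Xi)$ and $g_j=\mathsf C^{1/2}X\varphi_j$. Only $O(h^{-d})$ of the $g_j$ are nonzero, and $\|X\|_{\mathrm{HS}}\lesssim h^{-d/2}$. With $Y=G^{1/2}V\hat PX$, expanding the squares gives
$$
\sum_j(B_{\mathrm e}-B_{\mathrm i})(g_j)=ah^{2s}\Big(-2\langle PN_{\mathrm i}G^{1/2}X,N_{\mathrm e}Y\rangle_{\mathrm{HS}}+\|P^{1/2}N_{\mathrm e}Y\|_{\mathrm{HS}}^2\Big).
$$
By (7), $Y=h^2G^{1/2}UPX+W(I-N_{\mathrm i})G^{1/2}X$. The first term has Hilbert–Schmidt norm $O(h^{2-d/2})$ by Lemma 14(b), and the second has norm $o(h^{2-d/2})$. By Lemma 14(c), the sum equals
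$$
-2ah^{2s+2-d}\Big(\mathcal A\big[\varpi^2(1-\varpi)\,\mathsf u\,(1\pm s(q-\delta))^2\psi(|\xi|)^2\big]+o(1)\Big).
$$
The integrals for the two signs differ by
$$
4s^2\mathcal A\big[\varpi^2(1-\varpi)(q-\delta)^2|\xi|^{-2}\psi(|\xi|)^2\big],
$$
which is positive if $q\not\equiv\delta$. Fix a sign whose integral is nonzero. Taking expectations, some $j$ satisfies $|\mathbb E\mathbf 1_\Omega(B_{\mathrm e}-B_{\mathrm i})(g_j)|\gtrsim h^{2s+2}$.

Since $\|g_j\|_{H^\beta}\lesssim h^{s-\beta}$, the function $f_0=c\,h^{\beta-s}g_j$ lies in the unit ball of $H^\beta$ for a small constant $c$. The bias is quadratic in $f_0$, so $|\mathbb E(B_{\mathrm e}-B_{\mathrm i})(f_0)|\gtrsim h^{2\beta+2}$. This expectation is the risk gap at $f_0$ minus the risk gap at $0$. One of these two gaps thus has absolute value $\gtrsim h^{2\beta+2}$. ∎

### Proof of Theorem 7

As in [1, Appendix F], the reproducing property shows that an estimator $\sum_kw_ky_k$ of $f_0(x)$ has worst-case error
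$$
\Big\|\Phi(x)-\sum_kw_k\Phi(x_k)\Big\|^2+\sigma^2\sum_kw_k^2 .
$$
The posterior means have weights $w_k^\tau=\sigma^{-2}\langle\Phi(x_k),\hat G_\tau\Phi(x)\rangle$. The quadratic above is minimized by $w^{\mathrm i}$, with value $\langle\Phi(x),\hat G_{\mathrm i}\Phi(x)\rangle$. This value is bounded for every design, and integrates against $p_0$ to $ah^{2s}\operatorname{tr}(PN_{\mathrm i})$. Hence $\mathcal E_n^{\mathrm i}\asymp h^{2\nu}$.

Put $g=(\hat G_{\mathrm e}-\hat G_{\mathrm i})\Phi(x)=\hat G_{\mathrm i}\tilde V\hat G_{\mathrm e}\Phi(x)$. Expanding the quadratic about its minimum gives
$$
v_{\mathrm e}(x)-v_{\mathrm i}(x)=\langle g,(\hat T^2+\hat T)g\rangle=\langle\Phi(x),\hat G_{\mathrm e}\tilde V\hat P\tilde V\hat G_{\mathrm e}\Phi(x)\rangle .
$$
This too is bounded for every design, so the complement of $\Omega$ contributes $O(h^m)$ for every $m$. By (6) and (7),
$$
\frac{\int(v_{\mathrm e}-v_{\mathrm i})p_0\,d\mu}{ah^{2s}}=\|P^{1/2}N_{\mathrm e}G^{1/2}\tilde VP^{1/2}\|_{\mathrm{HS}}^2+\operatorname{tr}\big[PN_{\mathrm e}W(I-N_{\mathrm i})WN_{\mathrm e}\big]. \tag{11}
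$$

Let the hyperparameters depend on $n$ and lie in $\mathcal K$. We have $\tilde V=(1-\rho)I+\rho h^2U$. Put $\epsilon_n=|1-\rho|+\rho h^2$. Along a subsequence, $\alpha_{\mathrm e}$ converges, $\rho\to\rho_\infty>0$, and
$$
(1-\rho)/\epsilon_n\to t_0,\qquad\rho h^2/\epsilon_n\to t_1,\qquad|t_0|+t_1=1 .
$$
Below, $\delta$ and $\mathsf u$ refer to the limit of $\alpha_{\mathrm e}$.

By (8), $\|W\|\lesssim\epsilon_n$, so the last term of (11) is $o(\epsilon_n^2h^{-d})$. Also $N_{\mathrm e}=N_\infty+o(1)$, where $N_\infty=(I-(1-\rho_\infty)G)^{-1}$. This operator is uniformly bounded, commutes with $P$, and is at least $\max(1,\rho_\infty)^{-1}I$. By the bound in Lemma 14(b), replacing $N_{\mathrm e}$ with $N_\infty$ in the first term of (11) costs $o(\epsilon_n^2h^{-d})$. The limit in that lemma now gives
$$
\liminf\frac{\mathcal E_n^{\mathrm e}-\mathcal E_n^{\mathrm i}}{ah^{2\nu}\epsilon_n^2}\ge\frac{\mathcal I(t_0,t_1)}{\max(1,\rho_\infty)^2},\qquad
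\mathcal I(t_0,t_1)=\mathcal A\big[\varpi^2(1-\varpi)(t_0+t_1\mathsf u)^2\big]. \tag{12}
$$
If $\rho_\infty=1$, then $N_\infty=I$ and the ratio converges to $\mathcal I(t_0,t_1)$.

For fixed $\rho\ne1$ we have $t_1=0$ and $\mathcal I(\pm1,0)>0$, which proves the first claim of (a). For $\rho=1$ we have $\epsilon_n=h^2$, and (5) evaluates $\mathcal I(0,1)$ as the stated coefficient.

For (b), choose the sequence to realize the limit inferior defining $\mathcal G(\mathcal K)$. If $t_1=0$, then $\epsilon_n/h^2\to\infty$, and (12) gives $\mathcal G(\mathcal K)=\infty$. If $t_1>0$, then $\rho_\infty=1$ and $\epsilon_n/h^2\to1/t_1$, so $\mathcal G(\mathcal K)=\mathcal I(t,1)$ with $t=t_0/t_1$.

At fixed $x$ and $|\xi|$, the directional average of $(t+\mathsf u)^2$ is at least the directional variance of $\mathsf u$, which is $s^2|\xi|^{-4}\overline{(q-\bar q)^2}$. Formula (5) gives the stated lower bound. Finally, $\mathcal I(t,1)=0$ forces $t|\xi|^2+s(q-\delta)\equiv0$, hence $t=0$ and $q\equiv\delta$. ∎

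### Proofs of Corollaries 6, 8 and 9

The second and fourth moments of the uniform measure on the sphere give
$$
\overline{|\mathrm{II}(\omega,\cdot)|^2}=\frac{|\mathrm{II}|^2}d,\qquad\overline{|\mathrm{II}(\omega,\omega)|^2}=\frac{|\mathbf H|^2+2|\mathrm{II}|^2}{d(d+2)} .
$$
Write $|\mathrm{II}|^2=|\mathrm{II}^\circ|^2+|\mathbf H|^2/d$, where $\mathrm{II}^\circ$ is the trace-free part. Substitution gives
$$
\bar q=\frac{2\nu^2+2\nu d-(d-1)(d-2)}{6d^2}|\mathbf H|^2+\frac{2\nu(2\nu-d)+d^2-4}{6d(d+2)}|\mathrm{II}^\circ|^2. \tag{13}
$$

*Corollary 6.* For $\nu\ge d/2$, the first coefficient in (13) is positive. The second is nonnegative if $d\ge2$, while $\mathrm{II}^\circ=0$ if $d=1$. Moreover $\mathbf H\not\equiv0$, since otherwise the coordinate functions would be harmonic and hence constant. Apply Theorem 5(c) with $\delta=0$.

*Corollary 8.* If $d=1$, then $q=\nu(\nu+1)|\mathbf H|^2/3$. For a closed plane curve this is constant only on a circle.

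If $d\ge2$, take orthonormal principal directions $E_1,E_2$ with principal curvatures $\varkappa_1,\varkappa_2$. Along $\omega=\cos\vartheta\,E_1+\sin\vartheta\,E_2$, the function $q$ is a trigonometric polynomial whose $\cos4\vartheta$ coefficient is
$$
\frac{(s+1)(s+2)}6\,\varkappa^2,\qquad\varkappa=\frac{\varkappa_1-\varkappa_2}2. \tag{14}
$$
So if $q$ is constant, every point is umbilic. A compact connected totally umbilic hypersurface is a round sphere. Theorem 7(b) gives the first claim. The second follows from (13) and Theorem 7(a).

*Corollary 9.* Let $K$ be the Gauss curvature, so that $|\mathrm{II}^\circ|^2=|\mathbf H|^2/2-2K$. Then (13) becomes
$$
\bar q=\frac{\nu(\nu+1)}8|\mathbf H|^2-\frac{\nu(\nu-1)}6K .
$$
For $d=2$ we have $z_1=0$, $c_1=1/(2\pi)$ and $ah^{2\nu+2}=\sigma^2/n$. Part (a) follows from Theorem 5(c) and the Gauss–Bonnet theorem.

For (b), Parseval's identity and (14) give $\overline{(q-\bar q)^2}\ge(s+1)^2(s+2)^2\varkappa^4/72$. Willmore's inequality $\mathcal W\ge4\pi$ [21] gives $\int\varkappa^2d\mu=\mathcal W-2\pi\chi\ge4\pi\mathfrak g$. Since $z_2=-1/s$, the Cauchy–Schwarz and Hölder inequalities give
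$$
(4\pi\mathfrak g)^2\le\int\varkappa^4p_0^{z_2}d\mu\int p_0^{1/s}d\mu\le\mu(\mathcal M)^{1-1/s}\int\varkappa^4p_0^{z_2}d\mu .
$$
Apply Theorem 7(b) with $s=\nu+1$. ∎

## C Comparing the Covariance Operators of Matérn Kernels

This section is where the geometry enters.

**Proposition 11.** *Let $\mathsf C_{\mathrm e}$ be the integral operator of $k_{\mathrm e}$ on $L^2(\mu)$, with $a_{\mathrm e}=a$. There is a real self-adjoint $V\in\Psi^{-2}$, with leading symbol $s(q-\delta)|\xi|^{-2}$, such that $I-V$ is positive and boundedly invertible and*
$$
\mathsf C_{\mathrm e}=\mathsf C^{1/2}(I-V)^{-1}\mathsf C^{1/2}.
$$
*The operator $Q=VL$ depends continuously on $\alpha_{\mathrm e}$ in the operator norm of every $H^r$.*

*Proof.* Choose $r_*$ below the injectivity radius, and so small that $|x-\exp_xv|\ge|v|/2$ for $|v|\le r_*$. Let $\chi_0$ be a smooth cutoff supported in $[0,r_*)$ and equal to one near zero.

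We use the following criterion [19, §18.1–18.2]. Suppose a continuous kernel $k$ is smooth off the diagonal, and
$$
\tilde k(x,\xi)=\int_{T_x\mathcal M}e^{\imath\langle v,\xi\rangle}\chi_0(|v|)\,k(x,\exp_xv)\,dv
$$
belongs to $S^m$. Then its operator belongs to $\Psi^m$ and has principal symbol $\tilde k$. Both kernels (1) are smooth off the diagonal, and the range $t\ge1$ contributes smooth kernels. It remains to examine $t\le1$.

*Rescaled kernels.* For $0<\epsilon\le1$, put
$$
F_\tau(\epsilon,x,w)=\epsilon^d\chi_0(\epsilon|w|)\,e^{-\alpha_\tau\epsilon^2}K^\tau_{\epsilon^2}(x,\exp_x\epsilon w),\qquad g(w)=(4\pi)^{-d/2}e^{-|w|^2/4}.
$$
We claim that
$$
\begin{aligned}
F_{\mathrm e}&=g(w)\big[1+\epsilon^2\big(\tfrac1{48}|\mathrm{II}(w,w)|^2-\alpha_{\mathrm e}\big)\big]+O(\epsilon^3),\\
F_{\mathrm i}&=g(w)\big[1+\epsilon^2\big(\tfrac1{12}\mathrm{Ric}(w,w)+\tfrac16\mathrm{Scal}-\alpha_{\mathrm i}\big)\big]+O(\epsilon^3).
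\end{aligned}\tag{15}
$$
The remainders are measured in every Schwartz seminorm in $w$, after any number of $x$-derivatives in a local orthonormal frame.

For the first line, view $c(\epsilon)=\exp_x\epsilon w$ as a curve in $\mathbb R^D$. At zero, $c'=w$, $c''=\mathrm{II}(w,w)\perp w$, and $\langle c',c'''\rangle=-|c''|^2$. Hence
$$
\epsilon^{-2}|c(\epsilon)-x|^2=|w|^2-\tfrac{\epsilon^2}{12}|\mathrm{II}(w,w)|^2+O(\epsilon^3|w|^5).
$$
The left side equals $|\int_0^1(d\exp_x)_{u\epsilon w}w\,du|^2$. On $\epsilon|w|\le r_*$ it is at least $|w|^2/4$, it is smooth up to $\epsilon=0$, and all its derivatives grow at most polynomially in $w$. Taylor's formula in $\epsilon$ therefore holds for $F_{\mathrm e}$ in the stated seminorms.

For the second line, use the heat kernel expansion [22, §2.5]
$$
K_t^{\mathrm i}(x,\exp_xv)\sim(4\pi t)^{-d/2}e^{-|v|^2/4t}\sum_{k\ge0}t^ku_k(x,v).
$$
The $u_k$ are smooth, with $u_0=1+\mathrm{Ric}(v,v)/12+O(|v|^3)$ and $u_1(x,0)=\mathrm{Scal}/6$. For each $m$, sufficiently many terms leave a remainder that is $O(t^m)$ in $C^m$. The explicit terms are treated by Taylor's formula as above. The remainder is negligible because $|w|\le r_*/\epsilon$ on the support, so polynomial weights cost only fixed powers of $\epsilon$. This proves (15).

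*The symbol.* Let $\hat F_\tau$ be the Fourier transform in $w$. Modulo rapidly decreasing symbols,
$$
\tilde k_\tau(x,\xi)=\frac a{\Gamma(s)}\int_0^1t^{s-1}\hat F_\tau(\sqrt t,x,\sqrt t\,\xi)\,dt .
$$
A term $O(\epsilon^m)$ in $F_\tau$ contributes an element of $S^{-2s-m}$. Indeed, after $k$ derivatives in $\xi$ and any number in $x$, its contribution is bounded, for large $N$, by a multiple of
$$
\int_0^1t^{s-1+(m+k)/2}(1+\sqrt t|\xi|)^{-N}dt\lesssim(1+|\xi|)^{-2s-m-k}.
$$

For a polynomial $\mathsf p$, the Fourier transform of $g\,\mathsf p$ at $\eta$ is $e^{-|\eta|^2}\mathbb E\,\mathsf p(\mathsf N+2\imath\eta)$, where $\mathsf N\sim\mathrm N(0,2I)$. For the two curvature polynomials in (15), Wick's formula gives these expectations as
$$
\tfrac13|\mathrm{II}(\eta,\eta)|^2-\tfrac13\langle\mathbf H,\mathrm{II}(\eta,\eta)\rangle-\tfrac23|\mathrm{II}(\eta,\cdot)|^2+\tfrac1{12}\big(|\mathbf H|^2+2|\mathrm{II}|^2\big)
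$$
and $-\frac13\mathrm{Ric}(\eta,\eta)+\frac13\mathrm{Scal}$, respectively. The Gauss equation gives
$$
\mathrm{Ric}(\eta,\eta)=\langle\mathbf H,\mathrm{II}(\eta,\eta)\rangle-|\mathrm{II}(\eta,\cdot)|^2,\qquad \mathrm{Scal}=|\mathbf H|^2-|\mathrm{II}|^2 .
$$
Therefore
$$
\hat F_{\mathrm e}-\hat F_{\mathrm i}=\epsilon^2e^{-|\eta|^2}\Big[\tfrac13|\mathrm{II}(\eta,\eta)|^2-|\mathrm{II}(\eta,\cdot)|^2+\tfrac12|\mathrm{II}|^2-\tfrac14|\mathbf H|^2-\delta\Big]+O(\epsilon^3).
$$
Set $\epsilon=\sqrt t$ and $\eta=\sqrt t\,\xi$. For $|\xi|\ge1$, extending the integral of the explicit term to $t\in(0,\infty)$ changes it by a rapidly decreasing symbol. Now use $\int_0^\infty t^{s+k-1}e^{-t|\xi|^2}dt=\Gamma(s+k)|\xi|^{-2s-2k}$ for $k=3,2,1$. It follows that $\mathsf C_{\mathrm e}-\mathsf C\in\Psi^{-2s-2}$, with leading symbol $as(q-\delta)|\xi|^{-2s-2}$.

*Inversion.* The operator $J=\mathsf C^{-1/2}(\mathsf C_{\mathrm e}-\mathsf C)\mathsf C^{-1/2}$ lies in $\Psi^{-2}$ and has leading symbol $s(q-\delta)|\xi|^{-2}$. Thus $I+J$ is self-adjoint, nonnegative and elliptic.

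If $(I+J)\theta=0$, then $u=\mathsf C^{-1/2}\theta$ is smooth and $\langle\mathsf C_{\mathrm e}u,u\rangle=0$. The Matérn spectral density on $\mathbb R^D$ is positive everywhere, so the Fourier transform of the measure $u\,d\mu$ vanishes. Hence $\theta=0$. By the Fredholm alternative and elliptic regularity, $I+J$ is invertible on every $H^r$. Take
$$
V=I-(I+J)^{-1}=J-J(I+J)^{-1}J,
$$
which has the same leading symbol as $J$.

Finally, differentiating (1) in $\alpha_{\mathrm e}$ inserts a factor $-t$. By the symbol estimate above, $\partial_{\alpha_{\mathrm e}}\mathsf C_{\mathrm e}$ is locally bounded in $\Psi^{-2s-2}$. So $J$, and then $V$, is continuous in $\alpha_{\mathrm e}$ as an operator $H^r\to H^{r+2}$. ∎

## D Concentration of the Design

The next bound is stated conditionally on one input, which is what allows unbounded regression functions in Appendix B.

**Lemma 12.** *There is $c>0$ such that, for large $n$ and uniformly in $k$ and $x_k$,*
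$$
\mathbb P\big(\|Z\|>2h^{\nu/2}\mid x_k\big)\lesssim h^{-d}\exp(-ch^{-\nu}).
$$

*Proof.* We use the following form of Bernstein's inequality [23, Theorem 7.7.1]. Let $X_k$ be independent centered self-adjoint matrices with $\|X_k\|\le b$ and $\sum_k\mathbb EX_k^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+b/3$,
$$
\mathbb P\Big(\big\|\textstyle\sum_kX_k\big\|>t\Big)\le\dfrac{8\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\dfrac{t^2/2}{\|\Sigma\|+bt/3}\Big).
$$

Put $\eta_k=\sigma^{-1}G^{1/2}\Phi(x_k)$ and $X_k=\eta_k\otimes\eta_k-\mathbb E\,\eta_k\otimes\eta_k$, so that $Z=\sum_kX_k$. By (4), $\|\eta_k\|^2\le b:=Ch^{2\nu}$. Hence $\|X_k\|\le b$ and
$$
\sum_k\mathbb EX_k^2\preceq bP\preceq\Sigma:=b(P+\varphi_0\otimes\varphi_0),\qquad b\le\|\Sigma\|\le2b .
$$
These bounds persist under compression to $\operatorname{span}(\varphi_0,\dots,\varphi_m)$. Apply the inequality to the compressions with $t=h^{\nu/2}$, and let $m\to\infty$. This gives $\mathbb P(\|Z\|>h^{\nu/2})\lesssim h^{-d}\exp(-ch^{-\nu})$.

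Replacing $x_k$ by an independent copy changes $Z$ by at most $b\le h^{\nu/2}$ in norm. The conditional bound follows. ∎

## E Trace Asymptotics

Let $A\in\Psi^0$ have a real leading symbol $b$, and let $\psi\in C_c^\infty(0,\infty)$ be real. We call $A\psi(\Xi)$ and its adjoint *localized operators*, with symbol $b\,\psi(|\xi|)$. They have operator norm $O(1)$ and Hilbert–Schmidt norm $O(h^{-d/2})$. We assign to $P$ and $G$ the symbols $\varpi$ and $1-\varpi$.

**Lemma 13.** *Let $Y$ be a fixed finite product of copies of $P$, copies of $G$, and at least one localized operator. Let $\mathsf y$ be the product of their symbols. Then $h^d\operatorname{tr}Y\to\mathcal A[\mathsf y]$.*

*Proof.* Suppose first that $p_0$ is smooth. By cyclicity of the trace,
$$
\operatorname{tr}Y=\sum_j\psi_0(r_j)\langle Y'\varphi_j,\varphi_j\rangle,
$$
where $\psi_0\in C_c^\infty(0,\infty)$ and $Y'$ is a product of factors $P$, $G$, $\psi(\Xi)$ and fixed elements of $\Psi^0$. There are $O(h^{-d})$ relevant indices, and each has $\ell_j\asymp h^{-2}$.

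Let $A$ range over a bounded subset of $\Psi^0$. The following remainders are in $L^2$, uniformly in $A$ and the relevant $j$. Since $(\Xi-r_j)A\varphi_j=h[L^{1/2},A]\varphi_j=O(h)$ and $\psi$ is Lipschitz,
$$
\psi(\Xi)A\varphi_j=\psi(r_j)A\varphi_j+O(h).
$$
The operator $L^{-s/2}p_0L^{-s/2}AL^s-p_0A$ is bounded in $\Psi^{-1}$, so $TA\varphi_j=r_j^{-2s}p_0A\varphi_j+O(h)$. Apply this with $A$ replaced by $M_{r_j}A$, where $M_r$ is multiplication by $r^{2s}/(p_0+r^{2s})$. We get $(I+T)M_{r_j}A\varphi_j=A\varphi_j+O(h)$. Since $\|G\|\le1$,
$$
GA\varphi_j=M_{r_j}A\varphi_j+O(h).
$$

Applying these rules from right to left gives $Y'\varphi_j=A(r_j)\varphi_j+O(h)$. Here $A(r)\in\Psi^0$ is obtained from $Y'$ by replacing $G$, $P$ and $\psi(\Xi)$ with $M_r$, $I-M_r$ and $\psi(r)$. The operator $\psi_0(r)A(r)$ is uniformly continuous in $r$ in operator norm, and its leading symbol is uniformly continuous in the supremum norm. Approximate it by a step function of $r$, and apply Result 10 on each step. This proves the claim for smooth $p_0$. The argument did not use $\int p_0\,d\mu=1$.

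For measurable $p_0$, take a smooth $p'$ with values in $[p_-,p_+]$, and let $G'$ be the corresponding operator. Then
$$
G-G'=G\,\Xi^{-s}(p'-p_0)\,\Xi^{-s}G' .
$$
By (3), $\|G^{1/2}\Xi^{-s}\|\lesssim1$ and $\Xi^{-s}G'\Xi^{-s}\preceq(p_-+\Xi^{2s})^{-1}$. With (4), this gives
$$
\|G-G'\|_{\mathrm{HS}}^2\lesssim\sum_j\frac{\|(p'-p_0)\varphi_j\|^2}{1+r_j^{2s}}\lesssim h^{-d}\|p'-p_0\|^2 .
$$
Replace the factors $P$ and $G$ one at a time, and pair each difference with a localized factor in the Hilbert–Schmidt Cauchy–Schwarz inequality. This changes $h^d\operatorname{tr}Y$ by $O(\|p'-p_0\|)$, uniformly in $h$. The integral $\mathcal A[\mathsf y]$ also changes by $O(\|p'-p_0\|)$. Let $p'\to p_0$ in $L^2$. ∎

It remains to remove the frequency cutoffs. Recall that $U=Q\,\Xi^{-2}$ and $\mathsf u=s(q-\delta)|\xi|^{-2}$.

**Lemma 14.** *Let $\nu+d>2$.*

*(a) We have $h^d\operatorname{tr}[PG(I+2P)U]\to\mathcal A[\varpi(1-\varpi)(1+2\varpi)\mathsf u]$.*

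*(b) For $Y=t_0I+t_1U$ with $t_0,t_1\in\mathbb R$, we have $h^d\|G^{1/2}YP^{1/2}\|_{\mathrm{HS}}^2\lesssim t_0^2+t_1^2$, and*
$$
h^d\|P^{1/2}G^{1/2}YP^{1/2}\|_{\mathrm{HS}}^2\to\mathcal A\big[\varpi^2(1-\varpi)(t_0+t_1\mathsf u)^2\big].
$$
*The limit persists if $t_0$, $t_1$ and $\alpha_{\mathrm e}$ are replaced by sequences converging to them.*

*(c) If $X$ is localized with symbol $\mathsf x$, then $h^d\operatorname{tr}[X^*PGUPX]\to\mathcal A[\varpi^2(1-\varpi)\,\mathsf u\,\mathsf x^2]$.*

*Proof.* For $m\in\{0,2,4\}$, put $w_m(r)=r^{-m}\min(r^{2s},r^{-2s})$. We have $2s+m>d$, and the hypothesis gives $2s-m>-d$. Since $\#\{j:r_j\le r\}\lesssim(r/h)^d$, dyadic summation gives
$$
h^d\sum_jw_m(r_j)\lesssim1,\qquad\lim_{M\to\infty}\sup_h\,h^d\sum_{r_j\notin[1/M,M]}w_m(r_j)=0. \tag{16}
$$

Let $|A|_*$ be the largest of the operator norms of $A$ on $H^{-s}$, $L^2$ and $H^s$. By (3),
$$
\|G^{1/2}A\varphi_j\|\lesssim|A|_*\min(1,r_j^s),\qquad\|P^{1/2}A\varphi_j\|\lesssim|A|_*\min(1,r_j^{-s}). \tag{17}
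$$
The upper bound on $P$ in (3) also gives $\|A'P^{1/2}\|_{\mathrm{HS}}^2\lesssim\sum_j\min(1,r_j^{-2s})\|A'\varphi_j\|^2$ for any bounded $A'$. Hence, for a bounded function $\phi$ and $m\in\{0,2\}$,
$$
\|G^{1/2}A\,\Xi^{-m}\phi(\Xi)P^{1/2}\|_{\mathrm{HS}}^2\lesssim|A|_*^2\sum_j\phi(r_j)^2w_{2m}(r_j). \tag{18}
$$
Taking $\phi=1$ proves the bound in (b). Together with the continuity of $Q$ from Proposition 11, it also reduces convergent parameter sequences to fixed parameters.

Choose $\psi_M\in C_c^\infty(0,\infty)$ with values in $[0,1]$ and equal to one on $[1/M,M]$. Replace $U$ by $U\psi_M(\Xi)$ in (a) and (c), and $Y$ by $Y\psi_M(\Xi)$ in (b). These are sums of localized operators, so Lemma 13 gives the limits of the modified expressions. As $M\to\infty$, those limits converge to the stated integrals, which are absolutely convergent by (5).

Finally, we bound the error of the replacement. Write $\phi=1-\psi_M$. In (a), the error is
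$$
h^d\Big|\sum_j\phi(r_j)r_j^{-2}\big\langle(I+2P)(PG)^{1/2}Q\varphi_j,(PG)^{1/2}\varphi_j\big\rangle\Big|\lesssim h^d\sum_j\phi(r_j)w_2(r_j),
$$
by (17) and the inequalities $PG\preceq P$ and $PG\preceq G$. In (b), the change in the Hilbert–Schmidt norm is controlled by the triangle inequality and (18). In (c), the error is at most
$$
h^d\,\|X\|\,\|X\|_{\mathrm{HS}}\,\|G^{1/2}U\phi(\Xi)P^{1/2}\|_{\mathrm{HS}},
$$
and (18) applies again. By (16), all three normalized errors tend to zero as $M\to\infty$, uniformly in $h$. ∎
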